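# A Short Proof of Heckerman's Characterization of Certainty Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

Heckerman showed that every smooth probabilistic interpretation of MYCIN's certainty factors has the form $G(F(\text{posterior})-F(\text{prior}))$, and that $F$ is essentially the log odds when evidence is conditionally independent. His proof rests on the representation theorem for ordered groups. We give a short, self-contained proof under the same hypotheses, including his tacit assumption that the axioms apply to all triples of successive probabilities. The function $F$ is defined outright as a length. Moving the prior to $1/2$ preserves this length, and the representation follows. An appendix shows that conditional independence need not be assumed if the model admits, at every prior, a necessary and a sufficient condition for the hypothesis, each of arbitrary strength.

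## Introduction

The expert system MYCIN attaches to each rule a number between $-1$ and $1$, called a certainty factor, which records how far a piece of evidence moves belief in a hypothesis [1]. Heckerman [2] took the desiderata for these numbers as axioms and determined which functions of the prior and posterior probabilities satisfy them. His answer is a *mapping scheme*: rescale both probabilities by a function $F$, subtract, and send the difference into $[-1,1]$ by a function $G$.

The hard part is to show that the scheme is complete, since $F$ must be produced from the axioms alone. In this paper we give a formula for $F$. Verifying it requires the triangle inequality and the fact that a continuous derivative is bounded on a closed rectangle.

## Previous Work

Heckerman's proof has three stages. Following Hájek [3], he regards certainty factors as an ordered group and quotes the fact, which goes back to Hölder [4], that their combination can be turned into addition. He then solves one functional equation to obtain $F$, and another to identify $F$ with the log odds. His later treatment [5] quotes Aczél's solutions of the associativity and translation equations instead. Direct proofs of the ordered-group and associativity theorems can be found in [6, §3.1] and [7].

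Once conditional independence is assumed, ordered groups are known to be unnecessary. Good [8] surveys uniqueness arguments for the weight of evidence, and Crupi, Chater and Tentori [9] characterize increasing functions of the likelihood ratio through modularity for conditionally independent data. Our proof of part (c) below is a brief argument of that kind. Parts (a) and (d) are Heckerman's calculations in compressed form.

Our main contribution is the proof of completeness, part (b). It combines two old ideas. The first is Fechner's, that a scale can be built by adding up small differences. In its usual form this means integrating a derivative along the diagonal, and that derivative is assumed positive [10, §2.2]. Heckerman's hypotheses allow it to vanish identically. The second idea, which removes this obstacle, is to obtain an invariant distance as a supremum over translates of a cut-off function. It is familiar from the proof of the Birkhoff–Kakutani theorem [11].

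## Formal properties of certainty factors

We write $\Delta(H,E,e)\in[-1,1]$ for the update to hypothesis $H$ from evidence $E$ when $e$ is already known. The last argument is dropped when nothing is known.

A *case* consists of a distribution $p$ and events $H,E,e$ with $0<p(H|e)<1$ and $p(Ee)>0$. The cases to which the model applies will be called *admissible*. The axioms of [2] require two things in each admissible case:

$$\Delta(H,E,e)=\Delta(H,E) \qquad\text{(modularity)}, \tag{1}$$

$$\Delta(H,Ee)=\Delta(H,e)\oplus\Delta(H,E)\qquad\text{(parallel combination)}. \tag{2}$$

Here $\oplus$ is a fixed combination function. On values in $(-1,1)$ it is associative, commutative and strictly increasing in each argument. Its identity is $0$, and the inverse of $c$ is $-c$. The values $1$ and $-1$ are absorbing, except that they cannot be combined with each other.

## Requirements of a probabilistic interpretation

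A *probabilistic interpretation* is a quantity that satisfies these axioms and the following three requirements.

**Smoothness.** There is a function $f$, continuous on $[0,1]\times(0,1)$ and continuously differentiable on $(0,1)^2$, such that

$$\Delta(H,E,e)=f\big(p(H|Ee),\,p(H|e)\big). \tag{3}$$

**Order.** For each prior $x$, the function $f(\cdot,x)$ increases strictly from $f(0,x)=-1$ to $f(1,x)=1$.

**Richness.** Every point of $(0,1)^3$ occurs as $\big(p(H),p(H|e),p(H|Ee)\big)$ in some admissible case.

The first two are requirements (11)–(14) of [2], where the value $-1$ is misprinted as $0$. The third is not listed there. It is used when that paper passes from identities among probabilities to equations valid for all numbers between $0$ and $1$.

## The mapping scheme

We say that $F$ and $G$ *generate* $f$ if $F:[0,1]\to[-\infty,\infty]$ and $G:[-\infty,\infty]\to[-1,1]$ are increasing bijections, $G$ is odd, and

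$$f(y,x)=G\big(F(y)-F(x)\big). \tag{4}$$

Let $\ell(x)=\ln\frac{x}{1-x}$ be the log odds, and let $\lambda(H,E,e)=p(E|He)/p(E|{\sim}He)$ be the likelihood ratio. Bayes' theorem reads

$$\ell\big(p(H|Ee)\big)-\ell\big(p(H|e)\big)=\ln\lambda(H,E,e). \tag{5}$$

A case is *conditionally independent* if

$$p(E|He)=p(E|H)\quad\text{and}\quad p(E|{\sim}He)=p(E|{\sim}H). \tag{6}$$

**Theorem (Heckerman).**

*(a) Let $G$ be odd and strictly increasing on $[-\infty,\infty]$, with $G(\infty)=1$. Then $\Delta=G(\ln\lambda)$ satisfies the axioms on the conditionally independent cases, with $\oplus$ defined on the range of $G$. It is a probabilistic interpretation if $G$ is also continuous on $[-\infty,\infty]$ and continuously differentiable on $\mathbb R$.*

*(b) Every probabilistic interpretation is generated by some $F$ and $G$.*

*(c) If all its admissible cases are conditionally independent, one may take $F=\ell$, so that $\Delta=G(\ln\lambda)$. Every possible choice of $F$ then has the form $\alpha\ell+\beta$ with $\alpha>0$.*

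*(d) Conversely, let $\Delta=G(\ln\lambda)$ with $G$ odd and strictly increasing. Consider a case with $\Delta(H,E)\ne0$ and $p(E|e)<1$. If modularity holds for both $E$ and ${\sim}E$, the case is conditionally independent.*

## A family of probabilistic interpretations

We begin with (a). Define $G(v)\oplus G(w)=G(v+w)$ whenever the sum is defined. This operation inherits the required properties from addition.

Condition (6) gives $\lambda(H,E,e)=\lambda(H,E)$, which is modularity. The product rule $\lambda(H,Ee)=\lambda(H,e)\lambda(H,E,e)$ then gives (2). By (5) we have $f(y,x)=G(\ell(y)-\ell(x))$. This meets the order requirement, and it meets the smoothness requirement under the stated condition on $G$.

Finally, the likelihoods $r/(1+r)$ and $1/(1+r)$ have any prescribed ratio $r>0$. Choosing such likelihoods for $e$ and for $E$, independently given $H$ and given ${\sim}H$, and choosing any prior, we obtain richness. ∎

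## Restarting from a prior of one half

Now let $f$ be any probabilistic interpretation. Equations (1)–(3) and richness give

$$f(z,x)=f(y,x)\oplus f(z,y)\qquad\text{for all }x,y,z\in(0,1). \tag{7}$$

These values lie in $(-1,1)$, where $\oplus$ is strictly increasing, so common terms can be cancelled. Putting first $z=y$ and then $z=x$, we get

$$f(y,y)=0,\qquad f(x,y)=-f(y,x). \tag{8}$$

Fix a prior $x$. For each posterior $t$, let $t'$ be the posterior that the same update would produce from the prior $1/2$:

$$f(t',\tfrac12)=f(t,x). \tag{9}$$

Both $f(\cdot,x)$ and $f(\cdot,\frac12)$ are increasing bijections from $(0,1)$ to $(-1,1)$. Hence the *restart map* $t\mapsto t'$ is an increasing bijection of $(0,1)$. By (8), $x'=\frac12$.

**Lemma.** *Suppose $F:(0,1)\to\mathbb R$ is continuous and strictly increasing, and that for every prior $x$ the restart map satisfies*

$$F(y')=F(y)-F(x)\qquad\text{for all }y\in(0,1). \tag{10}$$

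*Then $F$, extended by $F(0)=-\infty$ and $F(1)=\infty$, generates $f$ together with some $G$.*

*Proof.* The range of $F$ on $(0,1)$ is an interval. By (10) it is carried onto itself by a nonzero translation, so it is $\mathbb R$. We may therefore define an increasing bijection $G$ by $G(F(t))=f(t,\frac12)$. Then

$$f(y,x)=f(y',\tfrac12)=G(F(y'))=G\big(F(y)-F(x)\big).$$

The two ends also agree when $y$ is $0$ or $1$. By (8), $G$ is odd. ∎

## Completeness of the mapping scheme

To prove (b), we need a function $F$ as in the lemma. First observe that **restarting preserves all updates**. By (7) and (9),

$$f(s,x)\oplus f(t,s)=f(t,x)=f(t',\tfrac12)=f(s',\tfrac12)\oplus f(t',s').$$

Cancelling $f(s,x)=f(s',\frac12)$ leaves

$$f(t',s')=f(t,s). \tag{11}$$

It is therefore enough to construct a length using only $f$ and the order on $(0,1)$. Let $\bar f=\max(-\frac12,\min(\frac12,f))$, and put

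$$d(s,t)=\sup_{0<u<1}\big|\bar f(t,u)-\bar f(s,u)\big|,\qquad L(s,t)=\sup\sum_{i=1}^n d(t_{i-1},t_i). \tag{12}$$

The second supremum is over all subdivisions $s=t_0\le t_1\le\dots\le t_n=t$.

**The length is additive and positive.** Since $d$ satisfies the triangle inequality, inserting a point into a subdivision never lowers the sum. Hence $L(r,t)=L(r,s)+L(s,t)$ for $r\le s\le t$. For $s<t$, the choice $u=s$ gives $L(s,t)\ge d(s,t)\ge\bar f(t,s)>0$.

**The length is finite.** Fix $[a,b]\subset(0,1)$. By (8), $f$ decreases continuously from $1$ to $-1$ in its second argument. So there are $u_0,u_1\in(0,1)$ with $f(a,u_0)=\frac12$ and $f(b,u_1)=-\frac12$. On $[a,b]$, the function $\bar f(\cdot,u)$ is constantly $\frac12$ if $u\le u_0$, and constantly $-\frac12$ if $u\ge u_1$. Such $u$ contribute nothing to $d$.

On the remaining closed rectangle $[a,b]\times[u_0,u_1]$, the derivative of $f$ in its first argument is bounded by some $M$. Passing from $f$ to $\bar f$ does not enlarge differences. Thus $d(s,t)\le M(t-s)$, and by summing,

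$$L(s,t)\le M(t-s)\qquad\text{for }a\le s\le t\le b. \tag{13}$$

Now let $F(t)=L(\frac12,t)$ for $t\ge\frac12$ and $F(t)=-L(t,\frac12)$ for $t\le\frac12$. Additivity gives $F(t)-F(s)=L(s,t)$ for $s\le t$. So $F$ is strictly increasing, and it is continuous by (13).

The restart map is a bijection that preserves $f$, so it preserves $d$. Being increasing, it matches the subdivisions of $[s,t]$ with those of $[s',t']$, so it preserves $L$. Therefore

$$F(y')-F(x')=F(y)-F(x).$$

Since $F(x')=F(\frac12)=0$, this is (10), and the lemma proves (b). ∎

## The assumption of conditional independence

Part (c) does not need the preceding section, because Bayes' theorem supplies $F$. Given $x,y\in(0,1)$, take an admissible case with

$$p(H)=\tfrac12,\qquad p(H|e)=x,\qquad p(H|Ee)=y.$$

Modularity says that $p(H|E)=y'$. Conditional independence gives $\lambda(H,E)=\lambda(H,E,e)$, which by (5) is

$$\ell(y')=\ell(y)-\ell(x). \tag{14}$$

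The lemma now applies with $F=\ell$.

For uniqueness, suppose that some $F$ and $G$ generate $f$. By (4) and (9), $F(y')-F(\frac12)=F(y)-F(x)$. Define $h$ by $h(\ell(t))=F(t)-F(\frac12)$. Then (14) gives $h(v-w)=h(v)-h(w)$ for all real $v,w$. Hence $h(v)=vh(1)$ for rational $v$, and for all $v$ because $h$ is increasing. This proves (c). ∎

For (d), consider the vectors

$$\mathbf v=\big(p(E|H),\,p(E|{\sim}H)\big),\qquad \mathbf w=\big(p(E|He),\,p(E|{\sim}He)\big),\qquad \mathbf 1=(1,1).$$

Since $0<p(E|e)<1$, none of $\mathbf v$, $\mathbf w$, $\mathbf 1-\mathbf v$, $\mathbf 1-\mathbf w$ is zero. As $G$ is injective, modularity for $E$ and ${\sim}E$ says that $\mathbf w=k\mathbf v$ and $\mathbf 1-\mathbf w=m(\mathbf 1-\mathbf v)$ for some numbers $k,m$. Adding these gives

$$(1-m)\mathbf 1=(k-m)\mathbf v.$$

Because $\Delta(H,E)\ne0$, the vector $\mathbf v$ is not parallel to $\mathbf 1$. So $k=m=1$ and $\mathbf w=\mathbf v$, which is (6). ∎

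## Discussion

*In what sense is this proof simpler?*

Written out in full, the route through ordered groups must establish the Archimedean property and compare repeated combinations of one certainty factor with those of another. It must extract a real number from the comparison and show that the resulting map is additive, strictly increasing and onto. Two functional equations still separate that map from the log odds.

Here $\oplus$ is never iterated, and $F$ is given by (12). The identity it must satisfy holds by symmetry, and the only estimate is (13). The proofs of (b) and (c) use neither the associativity nor the commutativity of $\oplus$. Cauchy's equation appears only in the uniqueness clause.

*Where is smoothness used?*

In the proofs of (b)–(d), the derivative is used only for (13). It is allowed to vanish. For example, $G(v)=\tanh(v^3)$ gives an interpretation whose derivative is zero along the whole diagonal, where Fechner's integral would yield a constant. This is why (12) takes a supremum over priors.

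Smoothness is a hypothesis of the theorem in [2]. The variant of (b) for merely continuous updates in [5] is not reproved here. Our proof of (c) applies to continuous $f$ without change.

## Summary and conclusions

Heckerman's characterization has been proved from his axioms and his requirements of smoothness, order and richness, without quoting a representation theorem. The task reduces to finding a scale on which restarting from $1/2$ is a translation. A length built from the updates is always such a scale, and under conditional independence the log odds is one.

## Appendix: necessary and sufficient conditions as evidence

Heckerman adopts conditional independence because the alternatives seem unreasonable. The following observation, which is not needed above, replaces that assumption with freedom in assigning certainty factors to rules.

**Proposition.** *Suppose a probabilistic interpretation has, for all $x,c_1,c_2\in(0,1)$, an admissible case with $p(H)=x$ and*

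$$\Delta(H,E)=c_1,\quad \Delta(H,{\sim}E)=-1,\quad \Delta(H,e)=-c_2,\quad \Delta(H,{\sim}e)=1.$$

*Then it is generated by $\ell$ and some $G$.*

*Proof.* In such a case $E$ is necessary for $H$ and ${\sim}e$ is sufficient for $H$. That is, $p(E|H)=1$ and $p(e|{\sim}H)=1$. An event of probability one is independent of every event, so (6) holds automatically.

Put $g(w,s)=f\big(\ell^{-1}(s+w),\ell^{-1}(s)\big)$. By (5) and (6), modularity reads $g(w,r)=g(w,s)$, where

$$s=\ell(p(H)),\qquad r=\ell(p(H|e)),\qquad w=\ln\lambda(H,E).$$

As $x,c_1,c_2$ vary, we obtain every $r<s$ and every $w>0$. So $g(w,s)$ does not depend on $s$ when $w>0$. By (8), $g(0,s)=0$ and $g(-w,s)=-g(w,s-w)$. Hence $g(w,s)=G(w)$ for all real $w,s$, with $G$ odd. Since $G(w)=f(\ell^{-1}(w),\frac12)$, it extends to an increasing bijection from $[-\infty,\infty]$ to $[-1,1]$. ∎

Under this hypothesis, part (d) shows that evidence with a nonzero update that is modular for both of its outcomes must be conditionally independent.
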